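# Nonlinear plants that can be stabilized under fast uniform sampling but not under arbitrarily small jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability under non-uniform sampling requires one bound for all sequences of sufficiently small sampling periods. We show that it cannot be inferred from constant or short periodic sequences, even if the controller may be redesigned. For each $N$ we construct two single-input, input-affine plants of order $8N+18$. One linear feedback renders them globally input-to-state stable, uniformly over all sufficiently fast periodic sampling patterns of length at most $N$. If the periods are instead drawn independently from any bounded nonatomic law, however concentrated, then almost surely the following holds for every input sequence, causal or not. For the first plant, which is polynomial, no solution starting outside a subspace of codimension two converges to the origin. For the second, which is real analytic, all solutions starting far enough from that subspace diverge. For $N=1$, there are plants of order 50 and of any prescribed finite smoothness for which the same holds for every bounded law other than a point mass. Thus, in passing from uniform to non-uniform sampling, neither "semiglobal" nor "practical" can in general be removed from the stability guarantee.

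**Keywords:** Sampled-data, nonlinear systems, non-uniform sampling, input-to-state stability (ISS), stabilizability.

## 1. Introduction

Stability analysis based on discrete-time models was developed for nonlinear plants under uniform sampling in [2]. There, each sampling period may have its own Lyapunov function. Vallarella and Haimovich [1] obtained necessary and sufficient conditions for semiglobal asymptotic stability and semiglobal ISS under Varying Sampling Rate (VSR). Their conditions ask for one Lyapunov function for all sufficiently small periods. If this requirement were automatically met, the VSR properties could be verified by examining constant sampling sequences alone. Indeed, [1, Sections 1 and 2.2] reports from an earlier conference paper that global asymptotic stability under uniform sampling, with a period-independent bound, is equivalent to its VSR counterpart.

Several results point in the same direction. For a locally Lipschitz plant and feedback, global asymptotic stability in continuous time yields semiglobal practical stability under VSR, and exponential stability is preserved locally or semiglobally [3, 4]. Every asymptotically controllable plant admits a feedback that is semiglobally practically stabilizing under all sufficiently fast sampling schedules [5]. For a class of feedforward systems, even global asymptotic stabilization is possible under VSR [6].

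The known negative results are of a more limited kind. A fixed linear loop can be stable for two periods and unstable when they alternate [7], but this does not occur under fast sampling of an exponentially stable loop. Skeel [8] showed that arbitrarily small variable steps destabilize the leapfrog scheme, which is only marginally stable for constant steps. Both facts concern a fixed loop or scheme. The closest result we know that concerns all inputs is due to Bourdin and Trélat [9]: a target that is reachable in a fixed time with one sampling partition may be unreachable with arbitrarily close partitions.

This paper shows that uniform and non-uniform sampling differ in which plants can be stabilized at all. We construct plants that one linear feedback renders globally ISS under every sufficiently fast sampling pattern of length at most $N$. Under independent periods with any bounded nonatomic law, no controller can achieve convergence in one case, or boundedness from large initial states in the other. The controller may have memory, use unbounded inputs and know the whole sampling sequence. The plants are designed for this purpose, and we do not claim that their behaviour is generic.

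In particular, the equivalence reported in [1] is false as stated there. We have not consulted the conference paper, whose hypotheses may differ. The characterizations proved in [1] do not use that equivalence. Our results show that their requirement of a period-independent Lyapunov function cannot be relaxed.

Section 2 gives the setting and definitions. Section 3 contains the main results. Section 4 presents an explicit planar loop that already disproves the equivalence for a fixed feedback, and Section 5 concludes. Two lemmas are proved in the appendices.

**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The Euclidean norm is $|\cdot|$, and $\langle y\rangle:=(1+|y|^2)^{1/2}$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. As in [1], $\Phi(T)$ is the set of sequences $\{T_k\}_{k\ge0}$ in $(0,T)$. The subset $\Phi_N(T)$ consists of the sequences obtained by repeating a pattern of at most $N$ terms, so that $\Phi_1(T)$ describes uniform sampling.

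## 2. Preliminaries

### 2.1. Problem statement

Let the plant
$$\dot x=f(x,u)\tag{1}$$
be sampled at $t_0=0$, $t_{k+1}=t_k+T_k$, with $u(t)=u_k$ on $[t_k,t_{k+1})$. Write $x_k:=x(t_k)$. A control law $u_k=U(x_k,e_k,T_k)$, where $e_k$ is a measurement or actuation error, gives the exact closed-loop model
$$x_{k+1}=\bar F(x_k,e_k,T_k).\tag{2}$$
Suppose that one control law stabilizes (2) for all sequences in $\Phi_N(T^\star)$. We ask whether this law, or any other, must stabilize the plant for all sufficiently fast sampling sequences.

### 2.2. Stability properties for periodic and varying sampling rate

**Definition 2.1** ([1]). The model (2) with $e_k\equiv0$ is *Robustly Semiglobally Stable under VSR* (RSS-VSR) if there is $\beta\in\mathcal{KL}$ such that each $M\ge0$ admits $T^\blacktriangle>0$ with
$$|x_k|\le\beta(|x_0|,t_k)\tag{3}$$
for all $k\ge 0$, $|x_0|\le M$ and $\{T_k\}\in\Phi(T^\blacktriangle)$. It is *RS-VSR* if $T^\blacktriangle$ can be chosen independently of $M$.

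This is the disturbance-free case of the definitions in [1]. The properties S-ISS-VSR and ISS-VSR of [1] imply RSS-VSR and RS-VSR, respectively. *Semiglobal practical stability under VSR* means that, for each $R>0$, (3) holds with $R$ added to the right-hand side and with $T^\blacktriangle$ depending on $M$ and $R$.

**Definition 2.2.** The model (2) is *ISS under $N$-periodic sampling* if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $T^\star>0$ such that
$$|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{0\le j<k}|e_j|\Big)\tag{4}$$
for all $k\ge0$, all $x_0$, all error sequences and all $\{T_k\}\in\Phi_N(T^\star)$. An empty supremum is zero.

Our plants have state $x=(\xi,z)\in\mathbb C\times\mathbb R^n$. The next definition does not involve a control law.

**Definition 2.3.** A sampling sequence with $t_k\to\infty$

1. *prevents convergence at level $R>0$* if $\limsup_k|\xi_k|\ge R$ for every initial state with $\xi_0\neq0$ and every input sequence $\{u_k\}$;
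2. *forces divergence* if there is $M$ such that $|\xi_k|\to\infty$ for every initial state with $|\xi_0|\ge M$ and every input sequence $\{u_k\}$.

A *sampling law* is a probability measure $\mu$ on $(0,\infty)$ with bounded support. The expression "$\mu$-almost every sequence" refers to independent periods with law $\mu$. For example, the uniform law on $[T,T+\epsilon]$ is a nonatomic sampling law for all $T,\epsilon>0$.

## 3. Main Results

All plants in this section have a scalar input and the form
$$\dot\xi=\big(\mathrm i+\kappa\lambda(\xi,z)\big)\xi,\qquad \dot z=Az+bu,\tag{5}$$
where $\lambda$ is real-valued, $0<\kappa\le1$, $A=-\operatorname{diag}(1,\dots,n)$ and $b=n^{-1/2}(1,\dots,1)^\top$. We call the $z$-equation the *filter*. The stabilizing law is always
$$u_k=\operatorname{Re}\xi_k+e_k,\tag{6}$$
which covers both additive actuation errors and additive state-measurement errors.

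**Theorem 3.1.** *For every $N\ge1$ there is a plant (5), with $n=8N+16$ and $\lambda$ polynomial, such that:*

*i) the exact model of (5), (6) is ISS under $N$-periodic sampling;*

*ii) for every nonatomic sampling law $\mu$ there is $R>0$ such that $\mu$-almost every sequence prevents convergence at level $R$. So does some periodic sequence with values in the support of $\mu$.*

The next theorem places the obstruction at infinity, where local exponential stability cannot remove it.

**Theorem 3.2.** *For every $N\ge1$ there is a plant (5), with $n=8N+16$, $\lambda$ real analytic and $\lambda(0)=-1$, such that:*

*i) the exact model of (5), (6) is ISS under $N$-periodic sampling;*

*ii) for every nonatomic sampling law $\mu$, $\mu$-almost every sequence forces divergence. So does some periodic sequence with values in the support of $\mu$.*

With finite smoothness, laws with atoms can be included.

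**Theorem 3.3.** *Let $N=1$ and let $\nu\ge1$ be an integer. Theorems 3.1 and 3.2 remain true if "$n=8N+16$" is replaced by "$n=48$", the function $\lambda$ is only required to be of class $C^\nu$, and $\mu$ is allowed to be any sampling law other than a point mass.*

Thus, for the plants of Theorem 3.3, any two distinct periods can be arranged in a periodic sequence that defeats every controller.

**Corollary 3.4.** *Let $e_k\equiv0$.*

*a) For the plant of Theorem 3.1, the law (6) gives semiglobal practical stability under VSR, but no control law gives RSS-VSR.*

*b) For the plant of Theorem 3.2, the law (6) gives RSS-VSR, but no control law gives RS-VSR.*

*Proof.* The negative statements follow from items ii), with $\mu$ uniform on $[T^\blacktriangle/4,T^\blacktriangle/2]$.

For the positive statements we use [4, Theorem 3.5 and Section 6.3]. For a locally Lipschitz plant and period-independent feedback, both vanishing at the origin, these results state the following. Global asymptotic stability of the continuous-time loop implies semiglobal practical stability under VSR. Its local exponential stability implies local exponential stability, uniformly over $\Phi(T)$ for some $T>0$.

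Letting a constant period tend to zero in (4) shows that the continuous-time loop is globally asymptotically stable, which proves a). In case b), its linearization has eigenvalues $-\kappa\pm\mathrm i,-1,\dots,-n$, so both conclusions apply. Together they give uniform stability, boundedness and attractivity on each ball of initial states. These are the $\epsilon$-$\delta$ conditions that [1, Lemma 3.1] shows to be equivalent to RSS-VSR. ∎

We now describe the construction. Under periodic sampling, the steady states of the filter lie in a cone $Z$ of small dimension. One term of $\lambda$ makes $|\xi|$ grow when $z$ is away from $Z$. Another makes it grow when the input fails to follow the oscillation of $\xi$. An input that follows the oscillation must keep switching, and we will show that under jitter it then cannot keep $z$ in $Z$.

Extend a sequence in $\Phi_N(1)$ periodically to $k\in\mathbb Z$. For $a\in\mathbb C$, set
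$$v(t):=\operatorname{Re}(ae^{\mathrm it_k})\ \text{ on }[t_k,t_{k+1}),\qquad \zeta(t):=\int_0^\infty e^{As}b\,v(t-s)\,ds .\tag{7}$$
Then $\dot\zeta=A\zeta+bv$. Let $S_N\subset\mathbb R^n$ be the set of all values $\zeta(t)$, over all such sequences, all $a$ and all $t$. It is invariant under multiplication by real scalars. Define the real-linear map $L\xi:=\int_0^\infty e^{As}b\operatorname{Re}(\xi e^{-\mathrm is})\,ds$. Since $|e^{As}b|\le e^{-s}$,
$$|L\xi|\le|\xi|,\qquad|\zeta(t)|\le|a|,\qquad|\zeta(t)-L(ae^{\mathrm it})|\le|a|\max_kT_k.\tag{8}$$

For $y\in\mathbb R^n$ and $\theta\in\mathbb R$, define
$$\mathcal E(y,\theta):=\frac{|y-Le^{\mathrm i\theta}|^2}{\langle y\rangle}\ \ge\ \frac{|y|-3}{2}.\tag{9}$$
The inequality follows from $|y-Le^{\mathrm i\theta}|^2\ge|y|^2/2-1$. Let $c_0$ be the infimum of $\int_0^1\mathcal E(y(t),\theta+t)\,dt$ over all $\theta$ and all filter solutions $y$ with constant input. These solutions form a finite-dimensional space, so by (9) the infimum is attained. It is positive because the first component of $y$, which has the form $c+c'e^{-t}$, cannot equal a nonzero sinusoid. Put
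$$K:=18/c_0,\qquad T^\star:=\min\{1,\,1/(2\sqrt K)\}.\tag{10}$$
These constants depend only on $n$.

Let $p$ be a vector-valued $C^1$ map on $\mathbb R^n$, positively homogeneous of integer degree $d\ge1$, and let $Z:=p^{-1}(0)$. With $r:=|\xi|$, define
$$\lambda_0:=|p(z)|^2+r^{2d}\big(K|z-L\xi|^2-r^2-r^4\big),\tag{11}$$
$$\lambda_\infty:=\frac{|p(z)|^2}{\langle x\rangle^{2d}}+\frac1{\langle\xi\rangle}\left(\frac{K|z-L\xi|^2}{\langle x\rangle\langle\xi\rangle}-1\right).\tag{12}$$
Both functions are bounded above when $z$ is bounded. Hence the solutions of (5) exist for all $t\ge0$ under every locally bounded input.

**Lemma 3.5.** *Suppose that $S_N\subset Z$ and $\lambda\in\{\lambda_0,\lambda_\infty\}$. For every sufficiently small $\kappa>0$, the exact model of (5), (6) is ISS under $N$-periodic sampling, with $T^\star$ as in (10).*

A *switch* is an instant at which the input changes value. A finite partition of $[0,\ell]$ is *$m$-rigid* if every filter solution that stays in $Z$ on $[0,\ell]$, with input constant on each piece, has at most $m$ switches in $(0,\ell)$. A sampling law is *rigid for $Z$* if, for some fixed $m$, the sampling instants induce an $m$-rigid partition of $[0,\ell]$ on an event whose probability tends to 1 as $\ell\to\infty$.

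**Lemma 3.6.** *Let $\mu$ be rigid for $Z$ and let $0<\kappa\le1$. If $\lambda=\lambda_0$, there is $R>0$ such that $\mu$-almost every sequence prevents convergence at level $R$. If $\lambda=\lambda_\infty$, then $\mu$-almost every sequence forces divergence. In each case, some periodic sequence with values in the support of $\mu$ has the same property.*

The lemmas are proved in Appendices A and B. It remains to choose $Z$. We use the following facts on semialgebraic sets [10, Sections 2.2 and 2.8]. Their projections are semialgebraic. Semialgebraic maps do not increase dimension, and injective ones preserve it. Dimensions add under products. A semialgebraic set and its real Zariski closure have the same dimension.

*Proof of Theorems 3.1 and 3.2.* Let $D:=2N+3$, $m:=2D+2$ and $n:=2m=8N+16$. Let $Z$ be the real Zariski closure of $S_N$.

**Claim 1.** $\dim Z\le D$, and $Z=p^{-1}(0)$ for a vector $p$ of homogeneous polynomials of a common degree $d\ge1$.

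*Proof of Claim 1:* Consider a pattern of length $N'\le N$ and $t\in[t_k,t_{k+1})$. Put $c:=ae^{\mathrm it_k}$ and $q:=e^{t_k-t}$. For $0\le l\le N'$, put $\delta_l:=e^{t_{k-l}-t_k}$ and $\omega_l:=e^{\mathrm i(t_{k-l}-t_k)}$. Splitting the integral in (7) into hold intervals and summing a geometric series gives, for $j=1,\dots,n$,
$$\sqrt n\,j\,\zeta_j(t)=\operatorname{Re}\left[c(1-q^j)+c\,q^j\,\frac{\sum_{l=1}^{N'}\omega_l(\delta_{l-1}^j-\delta_l^j)}{1-\omega_{N'}\delta_{N'}^j}\right].\tag{13}$$
Keep $\delta_0=1$, and regard $c\in\mathbb C$, $q\in(0,1]$, $\delta_l\in(0,1)$ and $\omega_l$ on the unit circle ($1\le l\le N'$) as independent parameters. Then (13) defines a semialgebraic map on a set of dimension $2N'+3$. Hence $S_N$ lies in a semialgebraic set of dimension at most $D$, and $\dim Z\le D$.

Since $S_N$ is a cone, its vanishing ideal is generated by finitely many homogeneous polynomials of positive degree. Suitable powers of them have a common degree and the same zero set. ∘

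The uniqueness step in the next claim is the classical argument behind Prony's method.

**Claim 2.** There is a nonzero polynomial $Q$ in $m$ variables with the following property. If $s_0<\dots<s_m$ are consecutive switches of a filter solution with $z(s_0),z(s_m)\in Z$, then
$$Q(e^{s_0-s_1},\dots,e^{s_{m-1}-s_m})=0.$$

*Proof of Claim 2:* Let $\bar u_l$ be the input on $(s_{l-1},s_l)$ for $1\le l\le m$, and set $\bar u_0=\bar u_{m+1}=0$. Put $q_l:=e^{s_l-s_m}$, $c_l':=\bar u_l-\bar u_{l+1}$, $z^-:=z(s_0)$ and $z^+:=z(s_m)$. Integrating the filter gives
$$\sqrt n\,j\,(z_j^+-q_0^jz_j^-)=\sum_{l=0}^mc_l'\,q_l^j,\qquad j=1,\dots,n,\tag{14}$$
where $q_m=1$ and $c_1',\dots,c_{m-1}'$ are nonzero.

Let $\Gamma$ be the set of all $(z^-,z^+,q_0,\dots,q_{m-1})\in Z\times Z\times\mathbb R^m$ with $0<q_0<\dots<q_{m-1}<1$ for which (14) holds for some real coefficients with $c_1'\cdots c_{m-1}'\ne0$. This set is semialgebraic.

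The projection of $\Gamma$ onto $(z^-,z^+,q_0)$ is injective. Indeed, two representations (14) of the same left-hand side share the nodes $q_0$ and $1$, so together they involve at most $2m=n$ distinct positive nodes. The vectors $(q,q^2,\dots,q^n)$ at these nodes are linearly independent by the Vandermonde determinant. Each node therefore has the same coefficient in both representations. The interior nodes have nonzero coefficients, so they coincide.

It follows that $\dim\Gamma\le2D+1<m$. The projection of $\Gamma$ onto $(q_0,\dots,q_{m-1})$ thus lies in the zero set of a nonzero polynomial. Substitute $q_l=y_{l+1}\cdots y_m$, where $y_l=e^{s_{l-1}-s_l}$. This sends distinct monomials to distinct monomials and yields $Q$. ∘

Let $\mu$ be nonatomic. For fixed indices $k_0<\dots<k_m$, the variables $e^{t_{k_{l-1}}-t_{k_l}}$ are independent and nonatomic. By Fubini's theorem and induction on the number of variables, $Q$ is almost surely nonzero at them. There are countably many choices of indices. Switches occur only at sampling instants, so Claim 2 shows that almost surely the partition of every $[0,\ell]$ is $m$-rigid. Hence $\mu$ is rigid for $Z$.

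For this $p$, the function $\lambda_0$ is polynomial, and $\lambda_\infty$ is real analytic with $\lambda_\infty(0)=-1$. Lemmas 3.5 and 3.6 give both theorems. ∎

*Proof of Theorem 3.3.* Let $n=48$. For $a\in\mathbb C$ and $0\le\tau\le T\le1$, define a *history* $\varphi:[0,\infty)\to\mathbb R$ as follows. If $T>0$, put $\omega:=e^{-\mathrm iT}$ and
$$\varphi(s):=\operatorname{Re}(a\omega^k)\quad\text{for }\tau+(k-1)T\le s<\tau+kT,\quad k\ge0.$$
If $T=0$, put $\varphi(s):=\operatorname{Re}(ae^{-\mathrm is})$. Let $Z$ be the cone of all vectors $\int_0^\infty e^{As}b\,\varphi(s)\,ds$. It contains $S_1$. The components of such a vector are $n^{-1/2}\hat\varphi(j)$, where $\hat\varphi$ is the Laplace transform.

**Claim 3.** $Z$ is closed. If a filter solution with piecewise constant input $u$ stays in $Z$ on $[0,\ell]$, then $s\mapsto u(\ell-s)$ agrees with a history almost everywhere on $[0,\ell]$.

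*Proof of Claim 3:* Consider functions $\sum_lP_l(j)e^{\sigma_lj}$ of a real variable $j$, with nonzero real polynomials $P_l$ and distinct real $\sigma_l$. Their *order* is $\sum_l(1+\deg P_l)$. Order is subadditive and submultiplicative. By Rolle's theorem and induction, a nonzero function of this kind has fewer real zeros than its order.

For $j>0$,
$$j\hat\varphi(j)=\operatorname{Re}\left[a+\frac{a(\omega-1)e^{-j\tau}}{1-\omega e^{-jT}}\right]\ \ (T>0),\qquad j\hat\varphi(j)=\operatorname{Re}\frac{aj}{j+\mathrm i}\ \ (T=0).$$
In both cases $j\hat\varphi=X/Y$, where $X$ has order at most 5 and $Y>0$ has order at most 3. Namely, $Y=|1-\omega e^{-jT}|^2$ or $Y=j^2+1$.

By dominated convergence, the vectors with $|a|=1$ form a continuous image of a compact parameter set. None of them is zero: otherwise $X$ would have 48 zeros, and $\varphi$ would vanish almost everywhere, which is impossible for $a\neq0$ and $T\le1$. Hence the cone $Z$ is closed.

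Next, suppose that a constant input $\bar u$, applied for a time $h$, takes the vector with history $\varphi$ to the vector with history $\varphi_+$. With $j\hat\varphi_+=X_+/Y_+$, the function
$$X_+Y-e^{-jh}XY_+-\bar u(1-e^{-jh})YY_+$$
vanishes at $j=1,\dots,48$. Its order is at most $15+15+18=48$, so it vanishes identically. By uniqueness of Laplace transforms, $\varphi_+(s)=\bar u$ for almost all $s<h$, and $\varphi_+(s)=\varphi(s-h)$ for almost all $s>h$. Induction over the pieces of $u$ proves the claim. ∘

**Claim 4.** Every sampling law $\mu$ other than a point mass is rigid for $Z$, with $m=0$.

*Proof of Claim 4:* Suppose that a solution as in Claim 3, with input held between sampling instants, has a switch. Its history then has $a\ne0$ and $T>0$. The jump of this history at $\tau+kT$ is $\operatorname{Re}[a(\omega-1)\omega^k]$. Two such jumps can both vanish only if their distance is a multiple of $\pi$. Hence the following event occurs.

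$\mathcal A_\ell$: there is an arithmetic progression $\Lambda=t+T\mathbb Z$, with $0<T\le1$, such that any two points of $\Lambda\cap(0,\ell)$ that are not sampling instants are more than 3 apart.

The events $\mathcal A_\ell$ decrease with $\ell$. If $\ell\ge5$, then $(0,5)$ contains four consecutive points of $\Lambda$, of which at most one is missed by the sampling instants. So $\Lambda$ has two consecutive points $t_k<t_{k'}<5$. This leaves finitely many candidates for $\Lambda$. In particular, $\mathcal A_\ell$ is measurable, and on $\bigcap_\ell\mathcal A_\ell$ one pair $(k,k')$ works for every $\ell$. It suffices to show that this has probability zero for each fixed pair.

Condition on $T_0,\dots,T_{k'-1}$, which determine $\Lambda$ and $T$. Let $\epsilon$ be the probability that an independent sampling sequence started at 0 misses the point $T$. To see that $\epsilon>0$, take points $0<h<h'$ in the support of $\mu$. If $T$ is not a multiple of $h$, a finite run of periods close to $h$ passes $T$ without hitting it. If $T=lh$, the same is true of $l-1$ periods close to $h$ followed by one close to $h'$.

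Start from a sampling instant $t\in\Lambda$. With probability $\epsilon$ the point $t+T$ is missed. Then either $t+2T$ is missed too, or it is hit and $t+3T$ is missed with conditional probability $\epsilon$. The requirement on $\Lambda$ therefore fails in $(t,t+3T]$ with probability at least $\epsilon^2$. Repeat this trial from the first sampling instant in $\Lambda$ after $t+3T$; if there is none, the requirement fails anyway. By the strong Markov property, $J$ trials are survived with probability at most $(1-\epsilon^2)^J$, which tends to zero. ∘

Every closed subset of the unit sphere is the zero set of a smooth function. Take such a function $\psi$ for the intersection of $Z$ with the sphere, and define $p(z):=|z|^{\nu+1}\psi(z/|z|)$, $p(0):=0$. Then $p$ is $C^\nu$ and positively homogeneous, with zero set $Z$. Lemmas 3.5 and 3.6 complete the proof. ∎

## 4. Example

The plants above have high order, and their map $p$ is not written out. If the feedback is kept fixed, two states suffice for an explicit example. With $x=(y_1,y_2)$, consider
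$$\dot y_1=2y_2+u^{(1)}-|x|^2y_1,\qquad\dot y_2=u^{(2)}-|x|^2y_2,\tag{15}$$
under the error-free sampled feedback $(u^{(1)},u^{(2)})=(-y_2,-y_1)$. The Jacobian at the origin of the exact model $\bar F(\cdot,T)$ is
$$H_T=\begin{pmatrix}1-T^2&T\\-T&1\end{pmatrix}.$$
This is the symplectic Euler step for the harmonic oscillator, and the instability below is the mechanism found by Skeel [8] for the closely related leapfrog scheme. For $0<T<2$, a direct computation shows that $H_T$ preserves the norm
$$V_T(x):=(y_1^2-Ty_1y_2+y_2^2)^{1/2}.$$

*Uniform sampling.* Let $T\le1/5$, $x\ne0$ and $\varepsilon:=T|x|^2$. During one hold interval, the solution from $x$ satisfies $\frac d{dt}|x(t)|\le2|x(t)|+|x|-|x(t)|^3$ almost everywhere. Hence $|x(t)|\le2|x|$ and $|x(t)-x|\le(5T+8\varepsilon)|x|$. Variation of constants gives
$$\bar F(x,T)=(1-\varepsilon)H_Tx+O\big(\varepsilon(T+\varepsilon)|x|\big),$$
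with an absolute implied constant. So there is $\varepsilon_0\in(0,1/5)$ such that $V_T(\bar F(x,T))\le(1-\varepsilon/2)V_T(x)$ whenever $T,\varepsilon\le\varepsilon_0$.

If $\varepsilon>\varepsilon_0$, the function $h(s):=|x(sT)|/|x|$ satisfies $h'\le5T-\varepsilon_0h^3$ on $[0,1]$. Therefore $h(1)\le(1+2\varepsilon_0)^{-1/2}+5T$. Moreover, $V_T(x)/|x|\to1$ uniformly in $x$ as $T\to0$. Combining the two cases, we obtain $c,T^*>0$ such that
$$V_T(\bar F(x,T))-V_T(x)\le-cT\min\{|x|^3,|x|\}\tag{16}$$
for all $x\in\mathbb R^2$ and $T\in(0,T^*)$.

Thus the Lyapunov conditions of [1, Lemma 3.1] hold globally, except that the function depends on $T$. Since $|x|/2\le V_T(x)\le2|x|$, the usual comparison argument [2, Lemma 4] gives (3) with one $\beta$, for all initial states and all constant periods in $(0,T^*)$.

*Non-uniform sampling.* Take any distinct $T,T'\in(0,2)$, and put $X:=H_T$ and $Y:=H_{T'}$. Both have determinant 1, and
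$$XY-YX=TT'(T'-T)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Consequently,
$$\operatorname{tr}(XYX^{-1}Y^{-1})=2-\det(XY-YX)=2+\big(TT'(T'-T)\big)^2>2.$$
The matrices $X$ and $Y$ are similar to rotations, so their inverses are limits of positive powers. Some product $XYX^kY^l$ with $k,l\ge1$ therefore has trace greater than 2, and hence an eigenvalue greater than 1. By linearization, the origin is unstable under the corresponding periodic sampling sequence. The model is globally asymptotically stable under uniform sampling, with a period-independent bound, but it is not RSS-VSR.

## 5. Conclusions

The VSR properties characterized in [1] are strictly stronger than their uniform-sampling counterparts, both for a fixed loop and as requirements on a plant. Global ISS under all sufficiently fast patterns of bounded length is compatible with the impossibility of convergence, or of boundedness from large initial states, under arbitrarily small jitter. We have not determined the least plant order for which this happens, nor whether a polynomial plant of the form (5) can exhibit it for every law other than a point mass.

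## Appendix A. Proof of Lemma 3.5

Fix $\{T_k\}\in\Phi_N(T^\star)$. By causality, it suffices to prove (4) with the supremum replaced by $E:=\sup_k|e_k|<\infty$. Constants denoted by $C$ do not depend on $\kappa$, on the sampling sequence or on the solution.

Write $\xi(t)=r(t)e^{\mathrm i(\theta+t)}$, so that $\dot r=\kappa\lambda r$. Take $v$ and $\zeta$ from (7) with $a=e^{\mathrm i\theta}$, and put $w:=z-r\zeta$. Then $r\zeta\in Z$ and $|w|\le2|x|$. The mean value inequality for $p$, together with (8) and (10), gives
$$|p(z)|\le C|x|^{d-1}|w|,\qquad K|z-L\xi|^2\le2K|w|^2+r^2/2.\tag{A.1}$$

**Claim 5.** There is $\alpha\in\mathcal K_\infty$ such that
$$r\dot r\le\kappa\big(C|w|^2-\alpha(r)\big),\qquad\dot r^2\le C\kappa^2\big(|w|^2+\alpha(r)\big).\tag{A.2}$$
For $\lambda_\infty$ this holds globally. For $\lambda_0$ it holds on every bounded set of states, with $C$ depending on the set.

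*Proof of Claim 5:* By (A.1),
$$-\frac1{\langle r\rangle}\le\lambda_\infty\le\frac{C|w|^2}{\langle x\rangle^2}+\frac{2K|w|^2}{\langle x\rangle\langle r\rangle^2}-\frac1{2\langle r\rangle}.$$
Take $\alpha(r):=r^2/(2\langle r\rangle)$. Multiplying the upper bound by $r^2$ gives the first inequality. Since $|w|\le2|x|$, we also have $r|\lambda_\infty|\le C|w|+r/\langle r\rangle$, which gives the second.

On a bounded set, (A.1) gives $-Cr^{2d+2}\le\lambda_0\le C|w|^2-r^{2d+2}/2$. Both inequalities follow with $\alpha(r):=r^{2d+4}/2$. ∘

**Claim 6.** For a given constant in (A.2) and sufficiently small $\kappa$, there are $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K_\infty$, independent of the sampling sequence, such that every solution satisfying (A.2) for all $t\ge0$ obeys $|x(t)|\le\beta_0(|x_0|,t)+\gamma_0(E)$.

*Proof of Claim 6:* On $[t_k,t_{k+1})$,
$$\dot w=Aw+b\big[(r(t_k)-r)v+e_k\big]-\dot r\zeta .$$
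Let $\eta(t):=\int_0^te^{s-t}\dot r(s)^2ds$, so that $\dot\eta=-\eta+\dot r^2$. Since $T_k<1$, the Cauchy–Schwarz inequality gives $|r(t)-r(t_k)|^2\le3\eta(t)$. Using $w^\top Aw\le-|w|^2$ and $|b|,|v|,|\zeta|\le1$, we obtain
$$\tfrac d{dt}|w|^2\le-|w|^2+9\eta+3E^2+3\dot r^2.$$
Define $V:=r^2+|w|^2+10\eta$. By (A.2), for sufficiently small $\kappa$,
$$\dot V\le2r\dot r-|w|^2-\eta+13\dot r^2+3E^2\le-\kappa\alpha(r)-\tfrac12|w|^2-\eta+3E^2 .$$
Thus $\dot V\le-\tilde\alpha(V)+3E^2$, where $\tilde\alpha(s):=\min\{\kappa\alpha(\sqrt{s/3}),s/30\}$ is of class $\mathcal K_\infty$. In particular, $\dot V\le-\tilde\alpha(V)/2$ whenever $V\ge\tilde\alpha^{-1}(6E^2)$. The comparison lemma [11, Lemma 4.4] gives $\beta_1\in\mathcal{KL}$, depending only on $\tilde\alpha$, such that
$$V(t)\le\max\{\beta_1(V(0),t),\ \tilde\alpha^{-1}(6E^2)\}.$$
The claim follows from $V(0)\le5|x_0|^2$ and $|x|^2\le3V$. ∘

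This proves the lemma for $\lambda_\infty$. For $\lambda_0$ we also need a global bound. Let $B_R:=\{x:r\le R,\ |z|\le3R\}$. The term $-r^{2d+4}$ in (11) provides $R_0>0$, independent of $\kappa$, such that
$$\lambda_0\le-1\quad\text{whenever } R\ge R_0,\ x\in B_R\text{ and } r\ge R/2.$$
Fix $\kappa$ so that Claim 6 applies to solutions that stay in $B_{R_0}$.

Suppose that $R\ge\max\{R_0,2E\}$ and $x_k\in B_R$. Then $|u_k|\le3R/2$. Since $\frac d{dt}|z|\le-|z|+|u|$, the solution stays in $B_R$ during that hold interval, and by induction forever. After a time $1/\kappa$ we have $r\le R/2$ permanently. One time unit later, $|u|\le R$. Two units after that, $|z|\le R+2Re^{-2}\le3R/2$. Hence the state belongs to $B_{R/2}$ at a sampling instant no later than $t_k+\tau$, where $\tau:=1/\kappa+4$.

By induction, for each $j\ge0$ the solution remains in $B_{R'}$, with
$$R'=\max\{2^{-j}|x_0|,\,R_0,\,2E\},$$
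from a sampling instant no later than $j\tau$ onwards.

If $2E>R_0$, this gives $|x(t)|\le8\cdot2^{-t/\tau}|x_0|+8E$. If $2E\le R_0$ and $|x_0|\le R_0$, Claim 6 applies from time zero. If $2E\le R_0<|x_0|$, then $|x(t)|\le4|x_0|$ for all $t$. In this case Claim 6 applies from a sampling instant no later than $\tau'(|x_0|)$, where $\tau'(s):=\tau(1+\log_2\max\{1,s/R_0\})$, because $\Phi_N(T^\star)$ is shift invariant. In all three cases (4) holds with
$$\beta(s,t):=\beta_0\big(4s,\max\{t-\tau'(s),0\}\big)+8s\,2^{(\tau'(s)-t)/\tau},\qquad\gamma(s):=\gamma_0(s)+8s.\qquad∎$$

## Appendix B. Proof of Lemma 3.6

We treat both plants together. Let $0<\rho<1$. For $\lambda=\lambda_0$, define
$$I_\rho:=(0,\rho),\qquad g(r):=r^{2d+2},\qquad G:=\frac{|p(z)|^2}{r^{2d+2}}+\frac{K|z-L\xi|^2}{r^2}.$$
For $\lambda=\lambda_\infty$, define
$$I_\rho:=(1/\rho,\infty),\qquad g(r):=\frac1{\langle r\rangle},\qquad G:=\frac{\langle r\rangle|p(z)|^2}{\langle x\rangle^{2d}}+\frac{K|z-L\xi|^2}{\langle x\rangle\langle r\rangle}.$$
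Let $\Psi(r):=\int_1^r\frac{ds}{s\,g(s)}$. This function is strictly increasing. It is bounded above in the first case and tends to infinity in the second.

We have $\lambda_0=g(r)(G-1-r^2)$ and $\lambda_\infty=g(r)(G-1)$. Hence, under any input and while $r\in I_\rho$,
$$|\lambda|\le\rho\,(G+2),\qquad\tfrac d{dt}\Psi(r)\ge\kappa(G-2).\tag{B.1}$$
Write $\xi=re^{\mathrm i(\theta+t)}$ and $y:=z/r$. For $r\in I_\rho$, both versions of $G$ satisfy
$$G\ge\frac{|p(y)|^2}{2^d\rho\,\langle y\rangle^{2d}}+\frac K{1+\rho^2}\,\mathcal E(y,\theta+t).\tag{B.2}$$
In the first case this follows directly from homogeneity. In the second, use also $1/\rho\le\langle r\rangle\le r\langle\rho\rangle$ and $\langle x\rangle\le r\langle\rho\rangle\langle y\rangle$.

Call a finite partition of $[0,\ell]$ *$\rho$-costly* if $\int_0^\ell G\,dt\ge8\ell$ for every solution of (5) whose input is constant on each piece and for which $r\in I_\rho$ throughout $[0,\ell]$. This property persists when $\rho$ is decreased. Among partitions with a given number of points, its failure is an open condition, by continuous dependence of solutions on the switching instants. The property is therefore measurable.

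**Claim 7.** If $\ell\ge\max\{2m,1\}$ is an integer, every $m$-rigid partition of $[0,\ell]$ is $\rho$-costly for some $\rho>0$.

*Proof of Claim 7:* Otherwise, along a sequence $\rho\to0$, there are solutions with $r\in I_\rho$ and $\int_0^\ell G\,dt<8\ell$. By (B.1), $\int_0^\ell|\lambda|\,dt\le10\ell\rho$. So $r(t)/r(0)\to1$ uniformly on $[0,\ell]$.

By (B.2) and (9), the functions $y=z/r$ are bounded in $L^1$, and hence so are the functions $z/r(0)$. The latter belong to the finite-dimensional space of filter solutions whose input is constant on each piece. Along a subsequence, they converge uniformly to an element $\bar y$ of this space, and $e^{\mathrm i\theta}\to e^{\mathrm i\bar\theta}$. Then $y\to\bar y$ uniformly as well. Passing to the limit in the integral of (B.2) yields
$$p(\bar y(t))\equiv0,\qquad K\int_0^\ell\mathcal E(\bar y(t),\bar\theta+t)\,dt\le8\ell.\tag{B.3}$$
By rigidity, the input of $\bar y$ has at most $m$ switches. It is therefore constant on at least $\ell-m\ge\ell/2$ of the intervals $(j,j+1)$. The left-hand side of the inequality in (B.3) is then at least $Kc_0\ell/2=9\ell$, a contradiction. ∘

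Let $m$ be given by the rigidity of $\mu$. Choose an integer $\ell\ge\max\{2m,1\}$ that bounds the support of $\mu$, and for which the partition of $[0,\ell]$ is $m$-rigid on an event of probability greater than $3/4$. By Claim 7, there is a deterministic $\rho$ for which this partition is $\rho$-costly with probability at least $3/4$.

Let $s_0:=0$, and let $s_{j+1}$ be the first sampling instant not earlier than $s_j+\ell$. Then $\ell\le s_{j+1}-s_j\le2\ell$. Let $\chi_j$ equal 1 if the partition of $[s_j,s_j+\ell]$, translated to $[0,\ell]$, is $\rho$-costly, and 0 otherwise. The $\chi_j$ are independent and identically distributed, with mean at least $3/4$. By the strong law of large numbers, almost surely
$$\Sigma_J:=\ell\sum_{j=0}^{J-1}(8\chi_j-4)\to+\infty.\tag{B.4}$$
Property (B.4) also holds for a periodic sequence with values in the support of $\mu$: take a first block with such values and with $\chi_0=1$, and repeat it.

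Fix any sequence satisfying (B.4). This condition involves neither the initial state nor the input, so both are arbitrary in what follows. Suppose that $J\ge J_0$, $t\in(s_J,s_{J+1}]$ and $r\in I_\rho$ on $[s_{J_0},t)$. Integrating (B.1) and using $G\ge0$ gives
$$\Psi(r(t))\ge\Psi(r(s_{J_0}))+\kappa\,(\Sigma_J-\Sigma_{J_0}-4\ell).\tag{B.5}$$

Let $\lambda=\lambda_0$ and $\xi_0\ne0$, so that $r(t)>0$ for all $t$. Since $\Psi$ is bounded above, (B.4) and (B.5) show that $r$ cannot eventually remain in $(0,\rho)$. Hence $r(t)\ge\rho$ at arbitrarily large times. We have $\dot r\ge-2r$ whenever $r\le1$, and all periods are at most $\ell$. The sample following each such time therefore satisfies $|\xi_k|\ge R:=\rho e^{-2\ell}$. Thus the sequence prevents convergence at level $R$.

Let $\lambda=\lambda_\infty$. By (B.4), $\inf_J\Sigma_J$ is finite. Choose $M>1/\rho$ such that
$$\Psi(M)+\kappa\big(\inf_J\Sigma_J-4\ell\big)>\Psi(1/\rho).$$
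If $|\xi_0|\ge M$, then (B.5) with $J_0=0$ excludes a first time at which $r=1/\rho$. So (B.5) holds for all $t>0$, and (B.4) gives $r(t)\to\infty$. Thus the sequence forces divergence. ∎
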